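# On the gap closed by split cuts for mixed-integer dual network sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer sets whose constraint matrix is totally unimodular with at most two nonzeros in each row, and whose right-hand sides are multiples of $1/k$. For every fixed $k\ge 3$ and $\varepsilon>0$ we construct mixed 0-1 sets of this kind, with $n$ variables, on which $\Omega(n)$ rounds of split cuts close at most a fraction $1/k+\varepsilon$ of the integrality gap. The constant $1/k$ is best possible, since one round always closes that much. The bound persists for $\Omega(n/m^4)$ rounds of cuts derived from $m$ integer linear forms at a time, even when they are combined with branching on variables in a tree with $2^{\Omega(n)}$ leaves.

Keywords: mixed-integer programming, dual network matrices, split cuts, integrality gaps.

## 1 Introduction

Di Summa [11] described the convex hull of $X=\{x\in\mathbb R^n: Ax\ge b,\ x_i\in\mathbb Z \text{ for } i\in I\}$ when $|I|=1$ and $A$ is totally unimodular with at most two nonzeros in each row. For general $I$ we call $X$ a *dual network set*. His description then supplies split cuts, because one can keep the integrality of a single variable, or of a single difference of variables, and relax the rest. We ask how much more can be guaranteed by using arbitrary splits, by treating several integer variables together, and by iterating.

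There are reasons for optimism. Optimization over dual network sets takes strongly polynomial time [15]. If $kb$ is integral, $\operatorname{conv}(X)$ has an extended formulation only $O(k)$ times larger than the original system [3]. For $k=2$ the hull is given by path inequalities [4], which are split cuts. The best earlier lower bound that we know on the split rank of these sets is logarithmic, and was proved by Dey [10] for mixing inequalities (see [8] for an upper bound). Linear lower bounds on the rank are known for other polyhedra, for split cuts [6] and for their generalizations [7].

We show that for each $k\ge3$ a linear number of rounds has essentially the same worst-case guarantee as one round of cuts from single-variable relaxations, namely a fraction $1/k$ of the integrality gap. In particular, if $k$ is unrestricted, no positive fraction is guaranteed by $o(n)$ rounds.

The proof constructs a point of low cost that no acyclic subsystem can cut off, and then protects a nearby point against cuts in a locally sparse graph. Fixing variables in a sparse graph and damping the effect inside a ball is an idea from the Lovász–Schrijver lower bounds for vertex cover [1, 14]. Random cutting into forests is used in [2], and the decomposition of continuous variables into layers comes from [3].

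Section 2 gives the definitions and statements, and Section 3 the proofs.

## 2 The worst-case fraction

After changing the signs of some variables [3], we may write the system as
$$x_u-x_v\ge d_e,\qquad e=(u,v)\in E, \tag{1}$$
where $u,v\in\{0,\dots,n\}$ and $x_0:=0$. Inequalities involving node $0$ are *bounds*. We say that $X$ has *denominator* $k$ if every $kd_e$ is an integer. Let $P$ be the polyhedron (1). For an objective $c$, let $\mathrm{LP}$ and $\mathrm{IP}$ be the minima of $cx$ over $P$ and over $X$.

For a convex set $Q$ and an integer $m\ge1$, put
$$\mathcal C_m(Q):=\bigcap_{\Pi\in\mathbb Z^{m\times I}}\operatorname{conv}\{x\in Q:\Pi x_I\in\mathbb Z^m\}.$$
This is the lattice closure of [9], and $\mathcal C_1$ is the split closure [5]. It enforces, in particular, the convex hull of every relaxation with $m$ integer variables. Its $t$-th iterate is $\mathcal C_m^t$.

We also allow a stronger starting relaxation. Let $P_h$ be obtained from $P$ by adding

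- every inequality valid for $X$ with at most $h$ nonzero coefficients;
- every inequality valid for a relaxation of $X$ that keeps the bounds, the integrality requirements, and a set of other inequalities forming an undirected forest.

A *branching tree* $\mathcal T$ for a mixed 0-1 set branches at each internal node on $x_u=0$ or $x_u=1$, for some $u\in I$. For a leaf $\lambda$, let $P_{h,\lambda}$ be the set of points of $P_h$ that satisfy the equations leading to $\lambda$. The resulting lower bound on $\mathrm{IP}$ is
$$\mathrm{BC}(\mathcal T,h,m,t):=\min_\lambda\ \min\{cx: x\in\mathcal C_m^t(P_{h,\lambda})\}.$$
The tree with one node corresponds to pure cutting. Our main result is the following.

**Theorem 1** *For every integer $k\ge3$ and every $\varepsilon>0$ there is $\alpha>0$ with the following property. For infinitely many $n$ there are a dual network set $X\subseteq[0,1]^n$ of denominator $k$ and an objective $c\in\{\pm1,\pm k\}^n$ such that $\mathrm{LP}<\mathrm{IP}$ and*
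$$\mathrm{BC}(\mathcal T,\alpha n,m,t)\le \mathrm{LP}+\Big(\frac1k+\varepsilon\Big)(\mathrm{IP}-\mathrm{LP})$$
*whenever $m,t\ge1$, $tm^4\le\alpha n$, and $\mathcal T$ has at most $2^{\alpha n}$ leaves. Apart from its bounds, each variable occurs in at most $k+1$ inequalities.*

For fixed $m$ the number of rounds has the optimal order, since $|I|$ rounds of split cuts give the hull of any mixed 0-1 set. The theorem does not cover branching on general splits, or short derivations that use cuts of higher rank.

The following simple complement shows that the constant $1/k$ cannot be lowered.

**Proposition 2** *If $X$ is a dual network set of denominator $k\ge2$, then $\mathcal C_1(P)\subseteq\frac1k\operatorname{conv}(X)+(1-\frac1k)P$. Hence one round of split cuts closes at least a fraction $1/k$ of any finite integrality gap.*

Its proof uses only splits on differences $x_a-x_b$ with $a,b\in I\cup\{0\}$. After the substitution $x_u\mapsto x_u-x_b$, each of these is a split on the single integer variable of a set of the type studied in [11].

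## 3 Proof of the results

### 3.1 A point that forests cannot cut off

Fix integers $k\ge3$, $\ell\ge3$ and $M\ge1$. A *line of direction* $i$ in the grid $\{1,\dots,\ell\}^k$ consists of $\ell$ points that differ only in coordinate $i$. Its *first* point has $v_i=1$ and its *last* point has $v_i=\ell$. There are $\Lambda:=k\ell^{k-1}$ lines.

For $j=1,\dots,M$, take continuous variables $p_{v,j},q_{v,j}\in[0,1]$ for every grid point $v$, and binary variables $y_{L,j},z_{L,j}$ for every line $L$. The constraints are:

(a) $p_{v,j}-q_{v,j}\ge0$;

(b) $p_{v+\mathbf e_i,j}-q_{v,j}\ge0$, if $v_i<\ell$;

(c) $p_{v,j}-y_{L,j}\ge i/k-1$, if $L$ has direction $i$ and first point $v$;

(d) $z_{L,j}-q_{v,j}\ge-(i-1)/k$, if $L$ has direction $i$ and last point $v$;

(e) $z_{L,j+1}-y_{L,j}\ge0$, if $j<M$.

Let $G_0$ be the graph whose nodes are the variables and whose edges are these constraints. It has maximum degree $k+1$. In (b), (c) and (d) we call $i$ the *direction* of the edge.

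An *$N$-lift* $G$ of $G_0$ is obtained by replacing each node by $N$ copies, and each edge by a perfect matching between the two sets of copies. Copies inherit types and right-hand sides, so $G$ defines a dual network set $X$ of denominator $k$. For a subgraph $H$ of $G$, let $X(H)$ be the relaxation of $X$ that keeps all variables, bounds and integrality requirements, but only the edge constraints of $H$.

Summing over all variables of $G$ of each type, define
$$\Phi:=k\Big(\sum p-\sum q\Big)+N\Lambda-\Big(\sum y-\sum z\Big).$$
The objective $c$ will be the linear part of $\Phi$.

A *layering on $H$* of a vector $x$ in the unit cube assigns to each continuous node $u$ numbers $1\ge\mu_1(u)\ge\dots\ge\mu_k(u)\ge0$ with average $x_u$, so that on the edges of $H$:

- $\mu_i(p)\ge\mu_i(q)$ for all $i$, on edges of type (a) or (b);
- $\mu_i(p)\ge y$ on edges of type (c) and direction $i$;
- $z\ge\mu_i(q)$ on edges of type (d) and direction $i$;
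- $z\ge y$ on edges of type (e).

Every $x\in X(H)$ has the layering $\mu_i(u)=\min\{1,\max\{0,kx_u-i+1\}\}$. Conversely, a vector with a layering on $H$ lies in $\operatorname{conv}X(H)$. To see this, choose $\tau$ uniformly in $(0,1)$. Give each continuous node $u$ the value $|\{i:\mu_i(u)\ge\tau\}|/k$, and give each binary node $u$ the value $1$ exactly when $x_u\ge\tau$. The result is in $X(H)$ and has mean $x$.

**Lemma 3** *In every $N$-lift, $\Phi\ge0$ on $P$ and $\Phi\ge N\Lambda$ on $X$.*

*Proof.* The constraints (a) give $\sum p\ge\sum q$. The edges (e) form a matching that misses only $N\Lambda$ of the variables $y$, so $\sum y-\sum z\le N\Lambda$ on $P$. This proves the first claim.

Now take a layering on $G$ of a point of $X$. The edges of direction $i$ form a perfect matching on the set consisting of all continuous nodes and the binary nodes of lines of direction $i$. Adding their inequalities for layer $i$ gives
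$$\sum\mu_i(p)-\sum\mu_i(q)\ge\sum_{\text{direction } i}y-\sum_{\text{direction } i}z.$$
Summing over $i$ yields $k(\sum p-\sum q)\ge\sum y-\sum z$. □

**Lemma 4** *Let $T:=M(\ell-2)+3k\ell$. There is a vector $\bar x$ on the nodes of $G_0$, with all entries in $(0,1)$, whose copy in any $N$-lift $G$ lies in $\operatorname{conv}X(H)$ for every forest $H\subseteq G$ and satisfies*
$$\Phi(\bar x)\le\Big(\frac{\ell}{k(\ell-2)}+\frac{3k\ell}{T}\Big)N\Lambda. \tag{2}$$

*Proof.* Put
$$g_i(v,j):=j(\ell-2)+2+2\ell(k-i)+\sum_{i'\ne i}v_{i'}-v_i .$$
Then $2\le g_i\le T-3$ and $g_i-g_{i+1}\ge2$. Passing from $v$ to $v+\mathbf e_i$ decreases $g_i$ by $1$ and increases every other $g_{i'}$ by $1$. Define $\bar x$ by
$$kT\bar p_{v,j}=\sum_i g_i(v,j)+\frac{k+1}2,\qquad kT\bar q_{v,j}=\sum_i g_i(v,j)+\frac{k-1}2,$$
$$T\bar y_{L,j}=g_i(v',j),\qquad T\bar z_{L,j}=g_i(v'',j)+1,$$
where $L$ has direction $i$, first point $v'$ and last point $v''$. We have
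$$k(\bar p_{v,j}-\bar q_{v,j})=\frac1T,\qquad \bar y_{L,j}-\bar z_{L,j}=\frac{\ell-2}T,\qquad \bar z_{L,j+1}=\bar y_{L,j}.$$
Thus (e) holds and $\Phi(\bar x)=NM\ell^k/T+3k\ell N\Lambda/T$, which gives (2).

It remains to find a layering on a forest $H$. For $1\le i\le k$ and $a\in[-1,1]$, let $\Delta^\pm(i,a)\in\mathbb R^k$ have entry $a$ in position $i$ and entry $\pm\frac12-\frac a{k-1}$ elsewhere. Its entries sum to $\pm(k-1)/2$. They all lie in $[-1,1]$, and this is where $k\ge3$ is needed.

We give each continuous node $u$ a label $(i,a)$. We then set $\Delta(u):=\Delta^-(i,a)$ if $u$ is of type $p$, and $\Delta(u):=\Delta^+(i,a)$ if it is of type $q$. Root each component of the forest induced by $H$ on the continuous nodes, and label the roots $(1,0)$. A child reached by an edge (a) receives the label of its parent. A child reached from $u$ by an edge (b) of direction $i$ receives the label $(i,\Delta_i(u))$. Define
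$$T\mu_i(u):=\begin{cases}g_i(v,j)+1+\Delta_i(u)&\text{if $u$ is a copy of }p_{v,j},\\ g_i(v,j)+\Delta_i(u)&\text{if $u$ is a copy of }q_{v,j}.\end{cases}$$

These numbers have the right averages. Since $|\Delta_i|\le1$, they lie in $[0,1]$, are nonincreasing in $i$, and satisfy the conditions for (c) and (d). On an edge (a) of $H$ we have $\Delta(q)-\Delta(p)\le\mathbf 1$, as required. On an edge (b) of $H$ of direction $i$, the two values of $\mu_i$ are equal. In any other layer $i'$ we have
$$T(\mu_{i'}(p)-\mu_{i'}(q))=2+\Delta_{i'}(p)-\Delta_{i'}(q)\ge0.$$
So $\mu$ is a layering of $\bar x$ on $H$. □

Call a graph on $n$ nodes *$(\beta,\gamma)$-sparse* if every nonempty set $W$ of at most $\beta n$ nodes spans at most $(1+\gamma)(|W|-1)$ edges. The next lemma is a standard counting argument.

**Lemma 5** *For every $\gamma\in(0,1]$ there is $\beta>0$ such that $G_0$ has arbitrarily large $(\beta,\gamma)$-sparse lifts.*

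*Proof.* The free group generated by the edges of $G_0$ is residually finite. Hence it has a finite quotient in which no nonempty reduced word of length less than $4/\gamma$ is trivial. Index the copies of each node by this quotient, and join $(u,a)$ to $(v,ae)$ for each edge $e=(u,v)$. This gives a lift $G_1$ of girth at least $4/\gamma$, with $n_1$ nodes, say.

Take a random $N$-lift of $G_1$, with independent uniform matchings. It is a lift of $G_0$ with $n=n_1N$ nodes and girth at least $4/\gamma$. Choose $\beta$ with $\mathrm e^3n_1^2\beta^{\gamma/2}\le1/3$. For $1\le s\le\beta n$ put $f:=\lceil(1+\gamma/2)s\rceil$, so that $f\le2s\le N/2$. The probability that some $s$ nodes span at least $f$ edges is at most
$$\Big(\frac{\mathrm en}s\Big)^s\Big(\frac{\mathrm es^2}{2f}\Big)^f\Big(\frac2N\Big)^f\le\Big(\mathrm e^3n_1^2(s/n)^{\gamma/2}\Big)^s\le3^{-s}.$$
So there is a lift in which this happens for no $s$. In that lift, sets of size $s<4/\gamma$ induce forests. For larger $s$ we have $(1+\gamma/2)s\le(1+\gamma)(s-1)$. □

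### 3.2 Cuts and branching in sparse graphs

Replace each $q$ by $1-q$ and each $y$ by $1-y$. This change of variables commutes with all the operations of Section 2, and puts our sets in the covering form
$$X=\{x\in[0,1]^V:\ x_u+x_v\ge b_{uv}\ \ (uv\in E),\ \ x_I\text{ integral}\},\qquad b_{uv}\le1. \tag{3}$$
In this form, raising a coordinate to $1$ satisfies all the constraints that contain it. In particular, every $\operatorname{conv}X(H)$ is closed under increasing coordinates within the cube.

**Proposition 6** *Let $D\ge2$, $\sigma,\beta>0$ and $0<\delta\le1/2$. Let $R$ be the least integer with $(1-\delta)^R\le\delta$, and put $\gamma:=\min\{\delta/D,1/(4R)\}$. There is $\alpha>0$, depending only on $D,\sigma,\beta,\delta$, for which the following holds.*

*Let $X$ be of the form (3) on a $(\beta,\gamma)$-sparse graph $G$ with $n$ nodes and maximum degree at most $D$. Suppose that $\bar x\in[0,1-\sigma]^V$ lies in $\operatorname{conv}X(H)$ for every forest $H\subseteq G$. If $m,t\ge1$ and $tm^4\le\alpha n$, then every branching tree with at most $2^{\alpha n}$ leaves has a leaf $\lambda$ such that $\mathcal C^t_m(P_{\alpha n,\lambda})$ contains a point $x$ with $\|x-\bar x\|_1\le5\delta n$.*

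We keep these hypotheses throughout the subsection. Define
$$x^0:=\mathbf 1-(1-\delta)(\mathbf 1-\bar x),\qquad x^1:=\mathbf 1-(1-\delta)^3(\mathbf 1-\bar x),\qquad x^2:=x^1+(1-\delta)^R(\mathbf 1-x^1).$$
Then $\bar x\le x^0\le x^1\le x^2\le\mathbf 1-(1-\delta)^4(\mathbf 1-\bar x)$. Also put
$$\kappa:=\frac{\delta\sigma}8,\qquad s^*:=\frac{\min\{\beta,\delta\}\,n}{10RD^{R+1}}.$$

**Lemma 7** *Let $H$ be a forest of $G$, or an induced subgraph $G[W]$ with $|W|\le\beta n$. Then every $x$ with $x^0\le x\le\mathbf 1$ lies in $\operatorname{conv}X(H)$.*

*Proof.* For forests this follows from $x^0\ge\bar x$. Let $H=G[W]$. By Edmonds' theorem [12], a nonnegative edge vector is a convex combination of forests if its sum over the edges spanned by each nonempty node set $W'$ is at most $|W'|-1$. By sparsity, there is therefore a random forest of $H$ that contains each edge with probability $1/(1+\gamma)$.

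Given this forest, sample a mixed 0-1 point that satisfies its constraints and has mean $\bar x$. Then raise the ends of all omitted edges to $1$. The result lies in $X(H)$. Each node is raised with probability at most $\gamma D\le\delta$, so the mean of the result is at most $x^0$. □

For $C\subseteq V$, let $\mathcal N(C)$ be the set of nodes at distance at most $R$ from $C$, and put
$$\phi(C):=\Big(1+\frac1{2R}\Big)|C|-|E(G[C])|.$$
An *ear* of $C$ is a path with between $1$ and $2R$ internal nodes, all outside $C$, that joins two distinct nodes of $C$.

A *state of size $s$*, where $0\le s\le s^*$, is a triple $(C,F,x)$ with $x\in[0,1]^V$ such that:

1. $C$ has no ear, $|C|\le\beta n$, $\phi(C)\le2s$, and $C\subseteq F\subseteq\mathcal N(C)$;
2. $x$ is integral on $F\cap I$, satisfies the constraints of $G[F]$, and equals $1$ at every node of $F$ that has a neighbor outside $F$;
3. $x=x^1$ on $\mathcal N(C)\setminus F$, and $x=x^2$ outside $\mathcal N(C)$.

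We think of $F$ as the set of fixed variables. The triple $(\emptyset,\emptyset,x^2)$ is a state of size $0$. Sparsity gives
$$|C|\le4R\,\phi(C)\qquad\text{whenever }|C|\le\beta n. \tag{4}$$
Hence every state satisfies $|\mathcal N(C)|\le8RsD^{R+1}\le\min\{\beta,\delta\}n$, and so
$$\|x-\bar x\|_1\le|F|+4\delta n\le5\delta n. \tag{5}$$

The vector $x$ of a state lies in $P_{\beta n}$. Indeed, let $H$ be as in Lemma 7. The vector obtained from $x$ by raising the coordinates in $F$ to $1$ lies in $\operatorname{conv}X(H)$. By condition 2, overwriting these coordinates with $x_F$ maps $X(H)$ into itself. So $x\in\operatorname{conv}X(H)$. Finally, an inequality that is valid for $X$ and supported in $W$ is valid for $X(G[W])$, because the coordinates outside $W$ can be raised to $1$.

**Lemma 8** *Let $(C,F,x)$ be a state of size $s$, and let $S\subseteq V\setminus F$ be nonempty with $s+|S|\le s^*$. Let $w\in[-\kappa,\kappa]^V$ be supported in $S$. Then $x+w$ is a convex combination of the vectors of states $(C',F',x')$ of size $s+|S|$ with $F'\supseteq F\cup S$ and $x'_F=x_F$.*

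*Proof.* Put $s':=s+|S|$. Add the nodes of $S$ to $C$ one at a time, and then add ears until none remains. Let $C'$ be the result. Adding a node increases $\phi$ by at most $2$. Adding an ear with $j\le2R$ internal nodes adds at least $j+1$ edges, and so does not increase $\phi$. Thus $\phi\le2s'$ throughout. If the current set has at most $\beta n$ nodes, then by (4) it has at most $8Rs'$, so the next set has at most $10Rs'\le\beta n$. Therefore $|C'|\le\beta n$, and also $|\mathcal N(C')|\le\beta n$.

Let $\rho(u)$ be the distance from $u$ to $C'$. Since $C'$ has no ear, every node of $\mathcal N(C')$ has a unique nearest node in $C'$. For the same reason, two adjacent nodes of $\mathcal N(C')$ have the same nearest node, unless both belong to $C'$.

Let $U$ be the set of nodes of $\mathcal N(C')\setminus F$ whose nearest node is in $C'\setminus C$. Then $U$ contains both $C'\setminus F$ and $\mathcal N(C')\setminus\mathcal N(C)$. If $u\in U$ and $\rho(u)=R$, uniqueness of the nearest node gives $u\notin\mathcal N(C)$, and hence $x_u=x^2_u$.

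Choose a random radius $r\in\{0,\dots,R\}$ with $\Pr(r\ge i)=(1-\delta)^i$ for $0\le i\le R$. Independently, choose a random point $\xi\in X(G[U])$ with mean $\eta$. By Lemma 7 we may prescribe any $\eta$ with $x^0\le\eta\le\mathbf 1$. Put $F':=F\cup\{u\in U:\rho(u)\le r\}$. Let $x'=x$ outside $U$, and for $u\in U$ let
$$x'_u:=\begin{cases}\xi_u&\text{if }\rho(u)<r,\\ 1&\text{if }\rho(u)=r,\\ x^1_u&\text{if }\rho(u)>r.\end{cases}$$

We check that $(C',F',x')$ is a state. Conditions 1 and 3 follow from the facts established about $C'$ and $U$, and $x'$ is integral on $F'\cap I$. The constraints inside $F'\cap U$ hold because $x'\ge\xi$ there. Those between $F$ and $U$ hold because their end in $F$ has value $1$. Finally, let $u\in U$ have $\rho(u)<r$, and let $v\notin F$ be a neighbor of $u$. Then $\rho(v)\le r$, and either $v\in C'$ or $v$ has the same nearest node as $u$. In both cases $v\in U$, so $v\in F'$. This proves condition 2.

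It remains to choose $\eta$ so that $\mathbb E x'=x+w$. If $u\in U$ and $\rho(u)=R$, then $\mathbb Ex'_u=x^2_u=x_u$. If $u\in U$ and $\rho(u)=i<R$, then
$$\mathbb Ex'_u=x^1_u+(1-\delta)^i\big(\delta+(1-\delta)\eta_u-x^1_u\big).$$
As $\eta_u$ ranges over $[x^0_u,1]$, this takes every value in $[x^1_u,x^2_u]$, and in particular the value $x_u$. For $u\in S$ we have $i=0$, and it takes every value in $[1-(1-\delta)^2(1-\bar x_u),\,1]$. This interval contains $x_u+w_u$, since $\delta(1-\delta)^2\sigma\ge\kappa$ and $(1-\delta)^4\sigma\ge\kappa$. □

We use the flatness theorem in the following form [13]. There is an absolute constant $c_0$ such that, if a convex body in a $d$-dimensional space contains no point of a given full-rank lattice, then some nonzero linear form that is integral on the lattice varies by at most $c_0d^2$ on the body. Put $J:=\lfloor2c_0m^2/\kappa\rfloor+1$.

A state *respects* a leaf $\lambda$ if each variable fixed at $\lambda$ belongs to $F$ and has the prescribed value. Lemma 8 preserves this property.

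**Lemma 9** *Let $h\le\beta n$ and $t\ge0$. If a state $(C,F,x)$ of size $s$ respects $\lambda$ and $s+tm^2J\le s^*$, then $x\in\mathcal C_m^t(P_{h,\lambda})$.*

*Proof.* We use induction on $t$. The case $t=0$ follows from $x\in P_{\beta n}$. Let $t\ge1$, put $Q:=\mathcal C_m^{t-1}(P_{h,\lambda})$, and fix $\Pi\in\mathbb Z^{m\times I}$. The *free rank* of a state is the dimension of the span $Y$ of the columns of $\Pi$ indexed by $I\setminus F$. We prove the following claim by induction on $d$.

*If a state of size $s$ respects $\lambda$, has free rank at most $d$, and satisfies $s+dmJ+(t-1)m^2J\le s^*$, then its vector lies in $K:=\operatorname{conv}\{x\in Q:\Pi x_I\in\mathbb Z^m\}$.*

The case $d=m$ gives the lemma. If the free rank is $0$, then $\Pi x_I$ is integral and $x\in Q$, so $x\in K$. Suppose that it is positive. Select pairwise disjoint subsets of $I\setminus F$ whose columns are bases of $Y$, until $J$ have been selected or no further one exists. Their union $S$ has at most $mJ$ elements.

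Suppose first that fewer than $J$ were selected. Then the columns indexed by $I\setminus(F\cup S)$ do not span $Y$. Lemma 8 with $w=0$ writes $x$ as a convex combination of vectors of states of smaller free rank. These lie in $K$ by induction on $d$.

Suppose now that $J$ bases were selected. Let $Z\subseteq Y$ be the image under $\Pi$ of the box $[-\kappa/2,\kappa/2]^S$. Write $\Pi x_I=a_0+a$, where $a_0\in\mathbb Z^m$ is the contribution of $F\cap I$ and $a\in Y$. We show that $a$ lies in the convex hull of the points of the lattice $\mathbb Z^m\cap Y$ that belong to $a+Z$.

Otherwise, strict separation gives a closed halfspace $Y^+$ of $Y$, with $0$ on its boundary, such that $a+(Z\cap Y^+)$ contains no lattice point. Let $\psi$ be any nonzero linear form on $Y$ that is integral on the lattice. Each of the $J$ bases contains a column on which $|\psi|\ge1$. Hence $\psi(\zeta)\ge\kappa J/2$ for some $\zeta\in Z$. The set $Z\cap Y^+$ contains $0$ and one of $\pm\zeta$, so $\psi$ varies on it by at least $\kappa J/2>c_0m^2$. This contradicts the flatness theorem.

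Consequently there are vectors $w^j\in[-\kappa/2,\kappa/2]^V$ supported in $S$, and a convex combination $\bar w$ of them, such that every $\Pi(x+w^j)_I$ is integral and $\Pi\bar w_I=0$. The same convex combination of the points $x+w^j-\bar w$ equals $x$. These points have integral images under $\Pi$. They lie in $Q$ by Lemma 8 and the induction hypothesis on $t$. Thus $x\in K$. □

*Proof of Proposition 6.* Define $\alpha$ by $(2+2c_0/\kappa)\alpha n=s^*$. Then $\alpha\le\beta$, and $\alpha$ does not depend on $n$.

Descend the tree from its root, starting with the state $(\emptyset,\emptyset,x^2)$. If the current node branches on a variable $u\in F$, follow the branch given by $x_u$. If $u\notin F$, then $0<x_u<1$. Lemma 8 with $S=\{u\}$ and $w=0$ then provides both a state with $x'_u=0$ and a state with $x'_u=1$. Move to a child that has at most half of the remaining leaves, and take a corresponding state.

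There are at most $\alpha n$ steps of the second kind. So we reach a leaf $\lambda$ with a state of size at most $\alpha n$ that respects it. Since $tm^2J\le(1+2c_0/\kappa)\alpha n$, Lemma 9 applies, and (5) gives the distance bound. □

### 3.3 The two bounds

*Proof of Theorem 1.* We may assume that $\theta:=1/k+\varepsilon<1$. Choose $\ell$, and then $M$, so that the factor in parentheses in (2) is at most $1/k+\varepsilon/2$. Let $n_0$ be the number of nodes of $G_0$. Choose $\sigma>0$ such that all entries of $\bar x$ lie in $[\sigma,1-\sigma]$, and put $D:=k+1$ and $\delta:=\varepsilon/(10kn_0)$. These choices determine $\gamma$ in Proposition 6. Take $\beta$ from Lemma 5, and then $\alpha$ from Proposition 6.

Let $G$ be a $(\beta,\gamma)$-sparse $N$-lift of $G_0$, so that $n=n_0N$. Adding a constant to the objective does not affect the statement, so we use $\Phi$ as the objective. Its coefficients have absolute value at most $k$. Lemma 4 and Proposition 6 give
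$$\mathrm{BC}(\mathcal T,\alpha n,m,t)\le\Phi(\bar x)+5k\delta n\le\theta N\Lambda .$$
By Lemma 3, $\mathrm{LP}\ge0$ and $\mathrm{IP}\ge N\Lambda$. The right-hand side is therefore at most $\theta\,\mathrm{IP}+(1-\theta)\mathrm{LP}$, which is the required bound. Finally, $\bar x\in P$ because a single edge is a forest, so $\mathrm{LP}\le\Phi(\bar x)<\mathrm{IP}$. □

*Proof of Proposition 2.* We return to the general system (1) and regard $0$ as an integer node. Fix $x\in\mathcal C_1(P)$, and let $s_e$ be the slack of inequality $e$ at $x$.

A walk $\omega$ may traverse $e=(u,v)$ forward, from $u$ to $v$, or backward. Let $d(\omega)$ be the sum of $d_e$ over its forward steps minus the sum over its backward steps. Let $s(\omega)$ be the sum of $s_e$ over its backward steps. If $\omega$ goes from $a$ to $b$, then $x_a-x_b+s(\omega)\ge d(\omega)$. If $a$ and $b$ are integer nodes, then moreover
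$$x_a-x_b+k\,s(\omega)\ge\lceil d(\omega)\rceil. \tag{6}$$
Indeed, viewed as a linear inequality in $x$, (6) is a split cut. It clearly holds at the points of $P$ with $x_a-x_b\ge\lceil d(\omega)\rceil$. At those with $x_a-x_b\le\lceil d(\omega)\rceil-1$ we have $s(\omega)\ge1/k$, so its left-hand side is at least $d(\omega)+(k-1)/k\ge\lceil d(\omega)\rceil$.

We construct a point $\hat x\in\operatorname{conv}(X)$ whose slacks are at most $ks_e$. On connected components without integer nodes we keep the values of $x$. For any other node $u$ and any $\theta\in\frac1k\mathbb Z$, put
$$\nu_u(\theta):=\sup\big\{x_b+\lfloor d(\omega)+\theta\rfloor-k\,s(\omega):\ \omega\text{ is a walk from $u$ to an integer node } b\big\}.$$
Then $\nu_u(\theta+1)=\nu_u(\theta)+1$. If $u$ is an integer node and $0\le\theta<1$, the trivial walk and (6) give $\nu_u(\theta)=x_u$. Prefixing $e=(u,v)$ to walks, in either direction, gives
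$$\nu_v(\theta+d_e)\le\nu_u(\theta)\le\nu_v(\theta+d_e)+ks_e. \tag{7}$$
In particular, all these values are finite.

Set $\hat x_u:=\frac1k\sum_{i=0}^{k-1}\nu_u(i/k)$. Shifting the arguments by $d_e$ increases such an average by $d_e$. So (7) shows that the slack of $e$ at $\hat x$ lies in $[0,ks_e]$. By the same argument, for each $\tau\in[0,1)$ the values $\frac1k\sum_{i=0}^{k-1}\lfloor\nu_u(i/k)+\tau\rfloor$ satisfy (1). They are integral at the integer nodes and zero at node $0$, and their mean over $\tau$ is $\hat x_u$. Hence $\hat x\in\operatorname{conv}(X)$.

The point $x':=(kx-\hat x)/(k-1)$ has nonnegative slacks. Thus $x'\in P$ and $x=\frac1k\hat x+(1-\frac1k)x'$. □

## References

[1] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.

[2] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Proceedings of STOC*, 2009.

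[3] M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34(1):194–209, 2009.

[4] M. Conforti, B. Gerards, and G. Zambelli. Mixed-integer vertex covers on bipartite graphs. In *Integer Programming and Combinatorial Optimization*, volume 4513 of *Lecture Notes in Computer Science*, pages 324–336. Springer, 2007.

[5] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[6] G. Cornuéjols and Y. Li. On the rank of mixed 0,1 polyhedra. *Mathematical Programming*, 91:391–397, 2002.

[7] S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. *Discrete Optimization*, 2024.

[8] S. Dash and O. Günlük. On mixing inequalities: rank, closure, and cutting-plane proofs. *SIAM Journal on Optimization*, 20(2):1090–1109, 2009.

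[9] S. Dash, O. Günlük, and D. A. Morán R. Lattice closures of polyhedra. *Mathematical Programming*, 181:119–147, 2020.

[10] S. S. Dey. A note on the split rank of intersection cuts. *Mathematical Programming*, 130:107–124, 2011.

[11] M. Di Summa. On a class of mixed-integer sets with a single integer variable. *Operations Research Letters*, 38, 2010.

[12] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[13] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128(3):577–602, 1988.

[14] G. Schoenebeck, L. Trevisan, and M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut. In *Proceedings of STOC*, 2007.

[15] G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045, 2026.
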